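# How Closely Single-Scenario Inequalities Approximate the Convex Hull of the Extensive Form of a Stochastic Fixed-Charge Program

Claude

*Autonomous unpublished manuscript*

We determine the worst-case strength of single-scenario inequalities for two-stage stochastic fixed-charge programs. In these programs, $n$ otherwise unconstrained binary variables switch on bounded continuous recourse activities, which are linked by $r$ rows per scenario. If the origin is feasible, a point satisfying all single-scenario inequalities enters the convex hull of the extensive form once its recourse part is divided by a factor independent of the number of scenarios. The worst-case factor is $\Theta(\log n/\log\log n)$ for the stochastic single-node flow polytope, $\Theta(r\log(n/r))$ for $2\le r\le n/\ln^2 n$, and $\Theta(n/\log n)$ for $r\ge n/\ln n$. For fixed $\delta>0$ and $2\le r\le n^{1-\delta}$, inequalities involving up to $n^{\delta/3}$ scenarios do not improve this order, and the single-scenario factor is $(1+o(1))\,r\ln(n/r)$ as $r\to\infty$. For nonnegative costs and arbitrary demands, the worst-case ratio of the optimal value to the dual decomposition bound is $\Theta(\min\{|\Omega|,\ r+\log|\Omega|\})$, where $\Omega$ is the scenario set.

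**Keywords:** stochastic mixed-integer programming, strength of valid inequalities, single-node flow, dual decomposition

## 1. Introduction and Background

In many stochastic mixed-integer programs (SMIPs), the first stage decides which arcs, plants or facilities to open, and the second stage decides how to operate them. We study such *stochastic fixed-charge programs*, whose extensive form is

$$\min\ c^{\mathrm T}x+\sum_{\omega\in\Omega}\Pr(\omega)(q^\omega)^{\mathrm T}y^\omega \tag{1a}$$

$$\text{s.t. }\ \sum_{i=0}^n W_i^\omega y_i^\omega\ge d^\omega\qquad\forall\,\omega\in\Omega \tag{1b}$$

$$y_0^\omega\in Y_0^\omega,\qquad y_i^\omega\in x_iY_i^\omega\qquad\forall\,i\in N,\ \omega\in\Omega \tag{1c}$$

$$x\in\{0,1\}^n. \tag{1d}$$

Here $N=\{1,\dots,n\}$, the set $\Omega$ is finite, and $y^\omega$ consists of blocks $y_0^\omega,\dots,y_n^\omega$ of arbitrary dimensions. The $Y_i^\omega$ are non-empty polytopes, with $0\in Y_i^\omega$ for $i\in N$. We call the $x_i$ *switches*. Each scenario has at most $r$ *linking rows* (1b), any of which may be an equation. There is no restriction on the signs of the data. We write $Z$ for the feasible region, which we assume is non-empty, and $Z^\omega$ for the set of $(x,y^\omega)$ that are feasible for scenario $\omega$ alone.

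Much is known about $\operatorname{conv}(Z^\omega)$, beginning with the flow cover inequalities [16]. Mildebrath, Gonzalez, Hemmati and Schaefer [15] asked when such single-scenario inequalities are strong for $\operatorname{conv}(Z)$. They introduced the stochastic single-node flow (SNF) polytope, a special case of $\operatorname{conv}(Z)$ with $r=1$, and characterized the single-scenario inequalities that define its facets. They also proposed the study of inequalities involving several scenarios. Karagoz, Mildebrath and Schaefer [13] later gave facet conditions for more general SMIPs.

A facet condition shows that one inequality is needed. It does not show how much of $\operatorname{conv}(Z)$ the single-scenario inequalities capture together, or how much multi-scenario inequalities can add. We answer these two questions in the worst case, in the spirit of Goemans's comparison of valid inequalities [12]. The first is also a question about dual decomposition, because optimizing over all single-scenario inequalities gives the Lagrangian bound of Carøe and Schultz [4].

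The closest earlier work is that of Dey, Molinaro and Wang [9]. They prove that scenario-specific cuts approximate the optimal value within a factor $2-1/|\Omega|$ for packing programs and $|\Omega|$ for covering programs, and that both factors are tight. Cifuentes, Dey and Xu [6] give guarantees for stronger Lagrangian duals of packing and covering programs, and Dey, Molinaro and Xu [10] analyze random packing programs. These results allow integer recourse, whereas (1) has continuous recourse with coefficients of both signs.

Good dependence on $|\Omega|$ is known in two other special situations. If the recourse value is monotone and submodular in $x$, the correlation gap gives a constant factor [1, 3]. For covering integer programs, the knapsack cover inequalities [5] give a factor logarithmic in the number of rows [14]. A single node with both entering and leaving arcs, and with flow costs, already falls outside both situations.

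Our contributions are the following.

1. We bound the strength of single-scenario inequalities for (1) in terms of $n$ and $r$. When $0\in Z$ and the recourse variables are scaled, the bound does not involve $|\Omega|$. For arbitrary demands, with the recourse variables kept exactly, the number of scenarios adds only $O(\log|\Omega|)$ (Theorem 1).
2. We prove matching lower bounds for the stochastic SNF polytope and for $2\le r\le n/\ln^2n$. For $r\to\infty$ and $r\le n^{1-\delta}$, the leading constants match (Corollaries 1 and 2).
3. For $2\le r\le n^{1-\delta}$, we show that all inequalities on up to $n^{\delta/3}$ scenarios have the same worst-case order of strength as single-scenario inequalities (Corollary 3).
4. For nonnegative costs, we find the order of the worst-case duality gap of dual decomposition for every $r$ and $|\Omega|$ (Corollary 4).

The main tool is a sampling lemma for linear programs (Lemma 2). Suppose that an arbitrarily correlated random set of switches achieves some recourse value with probability $p$. Then opening the switches independently, with about $r/p$ times the original probabilities, is likely to achieve that value as well. The proof combines the residual-demand idea behind knapsack covers with Clarkson's constraint sampling [7, 8].

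## 2. The Single-Scenario Closure

Throughout, $n\ge3$. For $\Gamma\subseteq\Omega$, let $Z^\Gamma$ be the feasible region of (1) with scenario set $\Gamma$. The *$k$-scenario closure* is

$$C_k:=\left\{(x,y)\ \middle|\ (x,(y^\omega)_{\omega\in\Gamma})\in\operatorname{conv}(Z^\Gamma)\text{ whenever }|\Gamma|\le k\right\}.$$

Opening a switch never destroys feasibility. Hence $\operatorname{conv}(Z)$ is *up-closed*: increasing $x$ within $[0,1]^n$ preserves membership. We write $z\wedge\mathbf 1$ for the vector with entries $\min\{z_i,1\}$.

**Definition 1.** The *inflation factor* $\sigma_k(Z)$ is the least $\sigma\ge1$ such that

$$(\sigma x\wedge\mathbf 1,\ y)\in\operatorname{conv}(Z)\quad\text{for all }(x,y)\in C_k.$$

If $0\in Z$, the *scaling factor* $\rho_k(Z)$ is the least $\rho\ge1$ such that

$$(x,\ y/\rho)\in\operatorname{conv}(Z)\quad\text{for all }(x,y)\in C_k.$$

Taking a convex combination with the origin and using up-closedness shows that $\rho_k\le\sigma_k$. Both factors control all multi-scenario inequalities at once. Suppose that

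$$\sum_{\omega\in\Omega}(\beta^\omega)^{\mathrm T}y^\omega\le\tau+\alpha^{\mathrm T}x \tag{2}$$

is valid for $Z$. If $\alpha\ge0$, single-scenario inequalities imply (2) with $\alpha$ replaced by $\sigma_1\alpha$. If $0\in Z$, they imply (2) with its right-hand side multiplied by $\rho_1$.

We bound these factors using random sets. A random set $S\subseteq N$ is *$z$-bounded* if $\Pr(i\in S)\le z_i$ for all $i$. Given $\beta=(\beta^\omega)_{\omega\in\Omega}$, define the *value functions*

$$f^\omega(S):=\max\{(\beta^\omega)^{\mathrm T}y^\omega\mid(\mathbf 1_S,y^\omega)\in Z^\omega\}\in\mathbb R\cup\{-\infty\}.$$

They are non-decreasing in $S$. If $(\bar x,\bar y)\in C_1$, then $(\bar x,\bar y^\omega)$ is a convex combination of points of $Z^\omega$. This combination defines an $\bar x$-bounded random set $S^\omega$ such that, for every $\beta$, the value $f^\omega(S^\omega)$ is finite and

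$$(\beta^\omega)^{\mathrm T}\bar y^\omega\le\mathbb Ef^\omega(S^\omega). \tag{3}$$

The task is to replace the sets $S^\omega$ by one common random set.

**Proposition 1.** Let $(\bar x,\bar y)\in C_1$, $z\in\mathbb R^n_+$ and $\kappa>0$. Suppose that for every $\beta$ there is a $z$-bounded random set $R$ with $\mathbb Ef^\omega(R)\ge\kappa\,\mathbb Ef^\omega(S^\omega)$ for all $\omega$. Then $(z\wedge\mathbf 1,\kappa\bar y)\in\operatorname{conv}(Z)$.

*Proof.* Take any valid inequality (2) and the corresponding $R$. By monotonicity, we may enlarge $R$ until its marginals equal $z\wedge\mathbf 1$. Validity gives $\sum_\omega f^\omega(R)\le\tau+\alpha^{\mathrm T}\mathbf 1_R$. Taking expectations and using (3) shows that $(z\wedge\mathbf 1,\kappa\bar y)$ satisfies (2). □

**Proposition 2.** $\sigma_1(Z)\le\min\{n,|\Omega|\}$.

*Proof.* For the bound $|\Omega|$, take $R=\bigcup_\omega S^\omega$ in Proposition 1. For the bound $n$, let $\xi$ be uniform on $(0,1]$ and take $R=\{i\mid n\bar x_i\ge\xi\}$. For a fixed value of $\xi$, the probability that $S^\omega\not\subseteq R$ is less than $\xi$. Thus $\xi\le\Pr(f^\omega(S^\omega)\ge t)$ implies $f^\omega(R)\ge t$. It follows that $f^\omega(R)$ stochastically dominates $f^\omega(S^\omega)$. □

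The stochastic SNF polytope of [15] is $\operatorname{conv}(Z)$ for the constraints

$$\sum_{i\in N^+}y_i^\omega-\sum_{i\in N^-}y_i^\omega\ge d^\omega,\qquad0\le y_i^\omega\le u_i^\omega x_i,$$

where $(N^+,N^-)$ partitions $N$. The next two examples show two different ways in which its single-scenario closure can be weak. We write $x(B)=\sum_{i\in B}x_i$.

**Example 1 (Incompatible scales).** Let $m\ge2$, $\Omega=\{1,\dots,m\}$ and $d^\omega=0$. In every scenario, $N^+$ has $m^m$ arcs of capacity one, and $N^-=\{1,\dots,m\}$, where arc $j$ has capacity $m^j$. Put $\bar x_i=m^{-m}$ on $N^+$ and $\bar x_j=m^{-j}$ on $N^-$.

In scenario $\omega$, with probability $m^{-\omega}$, open and saturate arc $\omega$ together with a uniformly random set of $m^\omega$ arcs of $N^+$. Otherwise open nothing. This random set is $\bar x$-bounded, so we obtain $(\bar x,\bar y)\in C_1$ with $\bar y^\omega_\omega=1$ for all $\omega$.

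On the other hand, $Z$ satisfies

$$\sum_{\omega=1}^m y_\omega^\omega\le3x(N^+)+\sum_{\omega=1}^m m^{\omega-1}x_\omega. \tag{4}$$

To see this, let $s=x(N^+)$, so that $y^\omega_\omega\le x_\omega\min\{m^\omega,s\}$. The terms with $m^\omega\le s$ sum to at most $2s$. At most one term has $s<m^\omega<ms$, and it is at most $s$. Every other term is at most $m^{\omega-1}x_\omega$. At $(\bar x,\bar y)$ the two sides of (4) equal $m$ and $4$, so $\rho_1(Z)\ge m/4$.

**Example 2 (Covering).** Let $N=N^-$ consist of $2h$ arcs of capacity one, and let $d^\omega=-1$. Take one scenario for each $h$-subset $A\subseteq N$. The point $\bar x=\mathbf 1/h$, $\bar y^A=\mathbf 1_A/h$ lies in $C_1$. If a convex combination of points of $Z$ has recourse part $\bar y$, then every point in it satisfies $y^A(A)=1$ for all $A$. Its open arcs meet every $h$-subset, so there are at least $h+1$ of them. Since $\bar x(N)=2$, we get $\sigma_1(Z)\ge(h+1)/2$ with at most $4^h$ scenarios.

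In both examples the polytope is full-dimensional and all scenarios have the same constraints. By [15, Corollary 3], every single-scenario facet is therefore a facet of the extensive form. Preservation of all facets is thus compatible with an unbounded gap.

## 3. Generality of the Fixed-Charge Model

Only the rows that link different blocks count toward $r$. Constraints internal to one block, however numerous, belong to $Y_i^\omega$.

In single-commodity fixed-charge network design, the switches are the candidate arcs, the existing arcs form block $0$, and $r$ is at most the number of nodes. In capacitated facility location, block $i$ contains the shipments from facility $i$, its capacity constraint defines $Y_i^\omega$, and $r$ is the number of customers.

Rows $T^\omega x+W^\omega y^\omega\ge d^\omega$ with $T^\omega\ge0$ also fit the model. Replace each $x_i$ in these rows by a new recourse variable in $[0,x_i]$. Projecting out the new variables recovers the original set.

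The model does not include first-stage budget constraints, minimum operating levels or integer recourse.

## 4. Main Results and Corollaries

Statements about $\rho_k$ always refer to instances with $0\in Z$. Implied constants are absolute, except for the dependence shown in a subscript.

**Theorem 1.** Consider an instance of (1) with $n$ switches and at most $r$ linking rows per scenario.

1. If $1\le r\le n$, then for every $\varepsilon>0$,
$$\rho_1(Z)\le(1+\varepsilon)\,r\ln(n/r)+O_\varepsilon(r+\log n),$$
$$\sigma_1(Z)\le(1+\varepsilon)\,r\ln(n/r)+O_\varepsilon(r+\log n+\log|\Omega|).$$
2. If $r=1$, then
$$\rho_1(Z)=O\!\left(\frac{\log n}{\log\log n}\right),\qquad\sigma_1(Z)=O\!\left(\frac{\log n}{\log\log n}+\log|\Omega|\right).$$
3. For every $r$, $\rho_1(Z)=O(n/\log n)$.

*Proof.* See Appendix A. □

**Theorem 2.** Let $2\le r\le n$ and $k\ge1$. Put

$$Q=\frac{n}{r\ln n}\ \text{ if }k=1,\qquad Q=\frac{n}{rk^2\ln^4n}\ \text{ if }k\ge2.$$

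There are absolute constants $c_0>0$ and $Q_0\ge3$ such that, if $Q\ge Q_0$, some instance with $n$ switches, at most $r$ linking rows per scenario, at most $n^9$ scenarios and $0\in Z$ satisfies

$$\sigma_k(Z)\ge\rho_k(Z)\ge c_0\,r\ln Q.$$

For each $\varepsilon>0$, the constant $c_0$ may be replaced by $1-\varepsilon$ once $r$ and $Q$ exceed a constant depending only on $\varepsilon$.

*Proof.* See Appendix B. □

We first settle the polytope of [15], for all numbers of arcs and scenarios.

**Corollary 1.** Over stochastic SNF polytopes with $n$ arcs and $|\Omega|$ scenarios,

$$\sup\rho_1=\Theta\!\left(\min\left\{|\Omega|,\frac{\log n}{\log\log n}\right\}\right),\qquad
\sup\sigma_1=\Theta\!\left(\min\left\{n,\ |\Omega|,\ \frac{\log n}{\log\log n}+\log|\Omega|\right\}\right).$$

*Proof.* The upper bounds are Proposition 2 and Part 2 of Theorem 1. For the lower bounds, use Example 1 with the largest $m\le|\Omega|$ satisfying $m^m+m\le n$, and Example 2 with the largest $h$ satisfying $2h\le n$ and $4^h\le|\Omega|$. Pad the examples with arcs in $N^-$ on which $\bar x=0$, and with scenarios in which $\bar y^\omega=0$. When the parameters are too small for an example, the trivial lower bound $1$ takes its place. □

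A second linking row already changes the order of growth. Let $\rho^*(n,r)$ be the supremum of $\rho_1(Z)$ over instances with $n$ switches, at most $r$ linking rows per scenario, and any number of scenarios.

**Corollary 2.**

1. For $2\le r\le n/\ln^2n$, we have $\rho^*(n,r)=\Theta(r\log(n/r))$. If also $n^9\le|\Omega|\le2^n$, the worst-case value of $\sigma_1$ is $\Theta(r\log(n/r)+\log|\Omega|)$.
2. If $\delta>0$ is fixed, $r\le n^{1-\delta}$ and $r\to\infty$, then $\rho^*(n,r)=(1+o(1))\,r\ln(n/r)$.
3. For $r\ge n/\ln n$, we have $\rho^*(n,r)=\Theta(n/\log n)$.

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds we may assume $n$ is large and apply Theorem 2 with $k=1$. In Part 1 we have $Q\ge\sqrt{n/r}\ge\ln n$, and Example 2 supplies the term $\log|\Omega|$. In Part 2 we have $\ln Q=(1-o(1))\ln(n/r)$. In Part 3, use only $\lfloor n/(Q_0\ln n)\rfloor$ rows. □

The next corollary limits what the multi-scenario inequalities proposed in [15] can achieve for (1) in the worst case.

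**Corollary 3.** Fix $\delta>0$. For $2\le r\le n^{1-\delta}$ and $1\le k\le n^{\delta/3}$, the worst-case value of $\rho_k(Z)$ is $\Theta_\delta(r\log n)$.

*Proof.* The upper bound follows from $\rho_k\le\rho_1$. For the lower bound, $Q\ge n^{\delta/3}/\ln^4n$ in Theorem 2. □

Finally, let $z^*(c)$ be the optimal value of (1). Let $z_D(c)$ be the minimum of (1a) over $C_1$, which is the dual decomposition bound [4]. For $c\ge0$ and recourse costs of any sign, Definition 1 gives

$$z_D(c)\le z^*(c)\le z_D(\sigma_1c). \tag{5}$$

When the recourse costs are nonnegative too, the dependence on $n$ disappears.

**Corollary 4.** Suppose that $c\ge0$ and that $(q^\omega)^{\mathrm T}y^\omega\ge0$ on $Z^\omega$ for every $\omega$. Then

$$z^*\le\min\left\{|\Omega|,\ 16\bigl(r+2+\ln(2|\Omega|)\bigr)\right\}z_D.$$

For every $r\ge1$ and $|\Omega|$, this factor is attained up to an absolute constant, for a suitable $n$.

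*Proof.* The factor $|\Omega|$ follows from (5) and Proposition 2. For the other factor, let $(\bar x,\bar y)$ attain $z_D$, and take $\beta^\omega=-q^\omega$ and $t^\omega=-2(q^\omega)^{\mathrm T}\bar y^\omega$. By (3) and Markov's inequality, $\Pr(f^\omega(S^\omega)\ge t^\omega)\ge1/2$. Lemma 3 in Appendix A gives a $16(r+2+\ln(2|\Omega|))\bar x$-bounded random set that is always feasible and has recourse cost at most $2(q^\omega)^{\mathrm T}\bar y^\omega$ in each scenario. Its expected total cost gives the bound.

For tightness, take $c=\mathbf 1$ and $q^\omega=0$. First use $2h$ switches, with $0\le y_i\le x_i$ and one scenario $y(A)\ge1$ for each $h$-subset $A$. Then $z_D\le2$ and $z^*=h+1$, which gives a ratio of order $\log|\Omega|$.

Next suppose $m:=\min\{r,|\Omega|\}\ge2$, and let $N$ be the vertex set of the cube $\{0,1\}^m$. For scenario $j\le m$, list the edges in direction $j$ as $\{i_g,i'_g\}$, $g=1,\dots,n/2$. Impose $0\le y_i\le x_i$ and the $r$ rows

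$$\sum_g y_{i_g}=1,\qquad\sum_g g^a\,(y_{i_g}-y_{i'_g})=0\quad(a=0,\dots,r-2).$$

Opening a uniformly random edge in direction $j$ shows that $z_D\le2$. Now consider a point of $Z$. If the vector $(y_{i_g}-y_{i'_g})_g$ is non-zero in some scenario, it has at least $r$ non-zero entries, because Vandermonde matrices are nonsingular. Then at least $r$ switches are open. Otherwise, the open vertices contain an edge in each direction, so they affinely span $\mathbb R^m$. In both cases $z^*\ge m$.

Scenarios can be duplicated to reach the prescribed number. The larger of the two ratios is of order $\min\{|\Omega|,r+\log|\Omega|\}$. □

## 5. Conclusion and Future Work

For stochastic fixed-charge programs with continuous recourse, the worst-case strength of single-scenario inequalities is governed mainly by the number of linking rows. The number of scenarios contributes at most an additive logarithm.

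Three questions remain. For $n/\ln^2n<r<n/\ln n$, our bounds determine $\rho^*(n,r)$ only within a factor $O(\log\log n)$. We have not determined the worst-case strength of $k$-scenario inequalities when $r=1$ and $k\ge2$. Finally, it would be useful to know which parameter replaces $r$ under integer recourse, where the linear programming duality used below is unavailable.

## A. Proof of Theorem 1

For $z\in\mathbb R^n_+$, let $R[z]$ contain each $i\in N$ independently with probability $\min\{1,z_i\}$. An *$r$-row value function* is a value function of a scenario with at most $r$ linking rows.

Let $f$ be such a function. By adding bounded slack variables to block $0$, we may assume that the linking rows are equations. Linear programming duality gives, also when $f(S)=-\infty$,

$$f(S)=\inf_{\lambda\in\mathbb R^r}\Bigl\{h_0(\lambda)+\sum_{i\in S}h_i(\lambda)\Bigr\}. \tag{6}$$

Here $h_i(\lambda)=\max_{y_i\in Y_i}(\beta_i+W_i^{\mathrm T}\lambda)^{\mathrm T}y_i$, with the additional term $-\lambda^{\mathrm T}d$ for $i=0$. All the $h_i$ are convex and piecewise linear. For $i\in N$ we have $h_i\ge0$, because $0\in Y_i$.

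### A.1. The sampling lemma

Lemma 1 is a Poisson form of a standard constraint sampling bound [2, 7, 8].

**Lemma 1.** Let $D\subseteq\mathbb R^r$ be closed and convex. Let $\Pi$ be a Poisson process of closed convex subsets of $D$, with finite intensity. Suppose that, for every $\lambda\in D$, the expected number of members of $\Pi$ that exclude $\lambda$ is at least $m$. Then, for $0<\theta<1$, the probability that some point of $D$ lies in all members of $\Pi$ is at most $\theta^{-r}e^{-(1-\theta)m}$.

*Proof.* Call a finite family *consistent* if it has a common point in $D$, and let $\lambda(\cdot)$ denote its unique common point of least Euclidean norm.

If $\Pi$ is consistent, its members and the convex set $\{\lambda\in D\mid\|\lambda\|<\|\lambda(\Pi)\|\}$ have empty intersection. By Helly's theorem, at most $r+1$ of these sets already have empty intersection, and the last set must be one of them. So there are at most $r$ members such that every subfamily containing them has least-norm point $\lambda(\Pi)$.

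Form $\Pi'$ by keeping each member independently with probability $\theta$. Let $G$ be the event that $\Pi'$ is consistent and no member of $\Pi\setminus\Pi'$ excludes $\lambda(\Pi')$. The preceding paragraph gives $\Pr(G)\ge\theta^r\Pr(\Pi\text{ consistent})$. The processes $\Pi'$ and $\Pi\setminus\Pi'$ are independent, so conditioning on $\Pi'$ gives $\Pr(G)\le e^{-(1-\theta)m}$. □

Lemma 1 concerns intersections, whereas (6) involves a sum. We pass from one to the other by giving each summand a random threshold.

**Lemma 2.** Let $f$ be an $r$-row value function and let $S$ be $\bar x$-bounded. Suppose that $\Pr(f(S)\ge t)\ge p$ for some $t\in\mathbb R$. Then, for $s,\gamma>0$ and $0<\theta<1$,

$$\Pr\bigl(f(R[s\bar x])<t\bigr)\le e^{2\gamma}\,\theta^{-r}\exp\bigl(-(1-\theta)(1-e^{-\gamma})sp\bigr).$$

*Proof.* Let $L=\{i\mid s\bar x_i\ge1\}$. For $i\notin L$, let $\nu_i$ be independent Poisson variables with means $s\bar x_i$. Put $R'=L\cup\{i\notin L\mid\nu_i\ge1\}$. We can couple $R'\subseteq R[s\bar x]$, so it suffices to bound $\Pr(f(R')<t)$.

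Choose $\eta>0$ such that $f(T)<t$ implies $f(T)<t-\eta$ for all $T\subseteq N$. Define

$$g=t-h_0-\sum_{i\in L}h_i,\qquad D=\{\lambda\mid g(\lambda)\ge\eta\},\qquad w_i=h_i/g\ \text{ on }D.$$

The function $g$ is concave, so $D$ is closed and convex. For each $i\notin L$, draw $\nu_i$ independent exponential variables $E$ of mean one. For each of them, include in $\Pi$ the closed convex set

$$\{\lambda\in D\mid\gamma h_i(\lambda)\le E\,g(\lambda)\}.$$

This set contains a given $\lambda\in D$ with probability $e^{-\gamma w_i(\lambda)}$.

*Every point is excluded often.* Fix $\lambda\in D$. If $f(S)\ge t$, then (6) and $h_i\ge0$ give $\sum_{i\in S\setminus L}w_i(\lambda)\ge1$. This remains true after each term is truncated at $1$. Taking expectations,

$$\sum_{i\notin L}\bar x_i\min\{1,w_i(\lambda)\}\ge p.$$

Since $1-e^{-\gamma w}\ge(1-e^{-\gamma})\min\{1,w\}$, Lemma 1 applies with $m=(1-e^{-\gamma})sp$.

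*Failure makes consistency likely.* Condition on $R'=T$, where $f(T)<t$. By (6), some $\lambda$ satisfies $g(\lambda)\ge\eta+\sum_{i\in T\setminus L}h_i(\lambda)$. Thus $\lambda\in D$ and $\sum_{i\in T\setminus L}w_i(\lambda)\le1$. Each $\nu_i$ has mean below one, so $\mathbb E[\nu_i\mid\nu_i\ge1]\le2$. By Jensen's inequality, $\lambda$ lies in all members of $\Pi$ with conditional probability

$$\mathbb E\Bigl[\exp\Bigl(-\gamma\sum_{i\in T\setminus L}\nu_iw_i(\lambda)\Bigr)\Bigm|R'=T\Bigr]\ge e^{-2\gamma}.$$

Hence $e^{-2\gamma}\Pr(f(R')<t)\le\Pr(\Pi\text{ consistent})$, and Lemma 1 finishes the proof. □

We use two choices of parameters. With $\theta=1/2$ and $\gamma=\ln2$, the failure probability is at most $\delta\in(0,1)$ whenever

$$sp\ge4\bigl(r+2+\ln(1/\delta)\bigr). \tag{7}$$

With $\theta=1-\varepsilon$ and $\gamma=\ln(1/\varepsilon)$, it is at most $\varepsilon\in(0,1)$ whenever

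$$sp\ge A_\varepsilon:=\frac r{(1-\varepsilon)^2}+\frac{3\ln(1/\varepsilon)}{\varepsilon(1-\varepsilon)}. \tag{8}$$

Here we used $-\ln(1-\varepsilon)\le\varepsilon/(1-\varepsilon)$.

**Lemma 3.** For each $\omega\in\Omega$, let $f^\omega$ be an $r$-row value function, let $S^\omega$ be $\bar x$-bounded, and suppose that $\Pr(f^\omega(S^\omega)\ge t^\omega)\ge p>0$. Then there is an $8p^{-1}(r+2+\ln(2|\Omega|))\bar x$-bounded random set $R_0$ that always satisfies $f^\omega(R_0)\ge t^\omega$ for all $\omega$.

*Proof.* Choose $s$ by equality in (7), with $\delta=1/(2|\Omega|)$. Then $R[s\bar x]$ succeeds in all scenarios with probability at least $1/2$. Conditioning on this event at most doubles its marginals. □

### A.2. Reduction to a rounding problem

Let $0<\kappa\le1\le\mu$. Consider a class of non-decreasing functions $f:2^N\to\mathbb R$ with $f(\varnothing)=0$. The class *admits a $(\mu,\kappa)$-rounding* if, for each $\bar x\in[0,1]^n$, there is a $\mu\bar x$-bounded random set $R$ such that

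$$\mathbb Ef(R)\ge\kappa\,\mathbb Ef(S)$$

for every $f$ in the class and every $\bar x$-bounded $S$. The distribution of $R$ may not depend on $f$ or $S$.

**Lemma 4.** If the $r$-row value functions with $f(\varnothing)=0$ admit a $(\mu,\kappa)$-rounding, then

$$\rho_1(Z)\le\frac\mu\kappa,\qquad\sigma_1(Z)\le\frac{\mu+8(r+2+\ln(2|\Omega|))}\kappa.$$

*Proof.* If $f$ is an $r$-row value function and $f(T)$ is finite, then $S\mapsto f(T\cup S)-f(T)$ is also an $r$-row value function. To see this, move the blocks of $T$ into block $0$, and represent the constant by a fixed variable. Now fix $(\bar x,\bar y)\in C_1$ and $\beta$.

*Scaling.* Since $0\in Z$, we have $f^\omega(\varnothing)\ge0$. Applying the rounding to $f^\omega-f^\omega(\varnothing)$ gives $\mathbb Ef^\omega(R)\ge\kappa\,\mathbb Ef^\omega(S^\omega)$. By Proposition 1, $(\mu\bar x\wedge\mathbf 1,\kappa\bar y)\in\operatorname{conv}(Z)$. Divide this point by $\mu$ and use up-closedness.

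*Inflation.* For each $\omega$, choose $t^\omega\in\mathbb R$ and an event of probability exactly $\kappa$ such that $f^\omega(S^\omega)\ge t^\omega$ on the event and $f^\omega(S^\omega)\le t^\omega$ off it. Ties are broken by auxiliary randomness. Let $\tilde S^\omega$ be $S^\omega$ conditioned on this event. It is $(\bar x/\kappa)$-bounded.

Take $R_0$ from Lemma 3 with $p=\kappa$. Independently, let $R_1$ be the rounding for $(\bar x/\kappa)\wedge\mathbf 1$. For every value $T$ of $R_0$,

$$\begin{aligned}
\mathbb Ef^\omega(T\cup R_1)&\ge(1-\kappa)f^\omega(T)+\kappa\,\mathbb Ef^\omega(T\cup\tilde S^\omega)\\
&\ge(1-\kappa)t^\omega+\kappa\,\mathbb Ef^\omega(\tilde S^\omega)\ \ge\ \mathbb Ef^\omega(S^\omega).
\end{aligned}$$

Apply Proposition 1 to $R_0\cup R_1$. □

### A.3. Proof of Part 1

Fix $0<\varepsilon<1$ and put $A=A_\varepsilon/(1-\varepsilon)$, so that $A\ge r$. Draw $\xi$ uniformly from $(0,1]$. Obtain $\bar x^\xi$ from $\bar x$ by replacing the entries below $\varepsilon\xi/n$ with zero, and let

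$$R=R\bigl[A\,\bar x^\xi/\xi\bigr].$$

Its marginals satisfy

$$\Pr(i\in R)\le\int_0^{n\bar x_i/\varepsilon}\min\{1,A\bar x_i/\xi\}\,d\xi\le\mu\bar x_i,\qquad\mu:=A\Bigl(1+\ln\frac n{\varepsilon r}\Bigr).$$

Let $f$ be an $r$-row value function with $f(\varnothing)=0$, and let $S$ be $\bar x$-bounded. Fix $t>0$ and a value $\xi\le\Pr(f(S)\ge t)$. The set $S$ contains a discarded index with probability at most $\varepsilon\xi$. Deleting the discarded indices therefore gives an $\bar x^\xi$-bounded set that reaches value $t$ with probability at least $(1-\varepsilon)\xi$. By (8), $\Pr(f(R)\ge t\mid\xi)\ge1-\varepsilon$. Integrating over these values of $\xi$ gives

$$\Pr(f(R)\ge t)\ge(1-\varepsilon)\Pr(f(S)\ge t).$$

Integration over $t>0$ shows that $R$ is a $(\mu,1-\varepsilon)$-rounding. Finally,

$$\frac\mu{1-\varepsilon}\le(1-\varepsilon)^{-4}\,r\ln(n/r)+O_\varepsilon(r+\log n).$$

Part 1 follows from Lemma 4 after adjusting $\varepsilon$. □

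### A.4. Proof of Part 2

We use the correlation gap inequality [1, 3]: if $g$ is nonnegative, non-decreasing and submodular, and $S$ is $z$-bounded, then

$$\mathbb Eg(S)\le\tfrac e{e-1}\,\mathbb Eg(R[z])\le2\,\mathbb Eg(R[z]). \tag{9}$$

It applies to $g(S)=\min\{b,u(S)\}$ for $b\ge0$ and $u\in\mathbb R^n_+$.

**Decomposition.** Let $f$ be a one-row value function with $f(\varnothing)=0$. In (6), each $h_i$ attains a minimum $m_i\ge0$, and $m_0=0$. Let $u_i(\lambda),v_i(\lambda)\ge0$ be the negative and positive parts of the right derivative of $h_i$. Then

$$h_i(\lambda)=m_i+\int_\lambda^\infty u_i+\int_{-\infty}^\lambda v_i.$$

The sum in (6) has nonpositive slope to the left of a minimizer and nonnegative slope to its right. Evaluating it at a minimizer gives

$$f(S)=\sum_{i\in S}m_i+\int_{\mathbb R}\min\Bigl\{u_0(\lambda)+\sum_{i\in S}u_i(\lambda),\ v_0(\lambda)+\sum_{i\in S}v_i(\lambda)\Bigr\}d\lambda.$$

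For each $\lambda$, one of $u_0(\lambda)$ and $v_0(\lambda)$ vanishes. It therefore suffices to round functions of the form $\min\{u(S),b+v(S)\}$ with $u,v\in\mathbb R^n_+$ and $b\ge0$. These include the additive term. Moreover,

$$\min\{u(S),b+v(S)\}\le\min\{u(S),b\}+\min\{u(S),v(S)\}, \tag{10}$$

and each term on the right is at most the left-hand side.

**Construction.** Let $K=68+(\ln n)^{1/3}$ and $P_j=K^{-j}$ for $j\ge0$. Put

$$L_j=\{i\mid\bar x_i\ge P_{j+2}\},\qquad M_j=\{i\mid P_{j+2}/n\le\bar x_i<P_{j+2}\}.$$

Let $R_j$ contain all of $L_j$, together with each $i\in M_j$ independently with probability $\bar x_i/P_j$. Choose $J=j$ with probability $P_j-P_{j+1}\ge P_j/2$, and set $R=R_J\cup R[\bar x]$.

We have $\Pr(i\in L_J)\le K^2\bar x_i$, and $i$ belongs to at most $1+\log_Kn$ of the sets $M_j$. Thus $R$ is $\mu\bar x$-bounded with

$$\mu=2+K^2+\log_Kn=O(\log n/\log\log n).$$

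**Analysis.** Let $g(S)=\min\{u(S),v(S)\}$ and let $S$ be $\bar x$-bounded. We claim that

$$\mathbb Eg(S)\le32\,\mathbb Eg(R). \tag{11}$$

Realize $S=S(\xi)$, with $\xi$ uniform on $(0,1]$ and $g(S(\xi))$ non-increasing in $\xi$. Define

$$G_j=\{P_{j+1}<\xi\le P_j\},\qquad T_j=g(S(P_{j+1})),\qquad\delta_j=T_jP_{j+2}.$$

Then $g(S)\le T_j$ on $G_j$ and $g(S)\ge T_j$ on $G_{j+1}$. The latter event has probability at least $P_{j+1}/2$, so

$$\sum_j\delta_j\le\frac2K\,\mathbb Eg(S). \tag{12}$$

Fix $j$ and write $S'=S\cap(L_j\cup M_j)$. On $G_j$,

$$\begin{aligned}
g(S)\le{}&T_j\mathbf 1[S\ne S']+\min\{u(L_j),v(S')\}+\min\{u(S'),v(L_j)\}\\
&+\min\{u(S\cap M_j),\,v(S\cap M_j),\,T_j\}.
\end{aligned}$$

We integrate the four terms over $G_j$.

- *First term.* It contributes at most $\delta_j$, because $\Pr(S\ne S')\le P_{j+2}$.
- *Second and third terms.* Conditional on $\xi\le P_j$, the marginals of $S'$ are at most those of $R_j$. By (9) and $L_j\subseteq R_j$, each term contributes at most $2P_j\,\mathbb Eg(R_j)$.
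- *Fourth term.* Call its contribution $\Psi$, and suppose that $\Psi>16\delta_j$. With $u'_i=\min\{u_i,T_j\}$, we have $\sum_{i\in M_j}u'_i\bar x_i\ge\Psi$. The set $R_{j+2}$ can be coupled to contain an independent sample $I$ of $M_j$ with probabilities $\bar x_i/P_{j+2}$. The mean of $u'(I)$ is at least $\Psi/P_{j+2}>16T_j$, and its variance is at most $T_j$ times its mean. By Chebyshev's inequality, $u(I)\ge\Psi/(2P_{j+2})$ with probability at least $3/4$. The same holds for $v$, so $\mathbb Eg(R_{j+2})\ge\Psi/(4P_{j+2})$. In all cases, therefore, $\Psi\le16\delta_j+4P_{j+2}\,\mathbb Eg(R_{j+2})$.

Summing over $j$ and using (12),

$$\mathbb Eg(S)\le17\sum_j\delta_j+8\sum_jP_j\,\mathbb Eg(R_j)\le\frac{34}K\,\mathbb Eg(S)+16\,\mathbb Eg(R).$$

This proves (11), since $K\ge68$. By (9), (10) and (11), $R$ is a $(\mu,1/34)$-rounding. Lemma 4 gives Part 2. □

### A.5. Proof of Part 3

We give a rounding for all non-decreasing $f$ with $f(\varnothing)=0$. Put $\zeta=(\ln n)/(8n)$. Draw $\xi$ uniformly from $(0,1]$, let $a_i=\bar x_i/\xi$, and include each $i$ in $R$ independently with probability $\min\{1,(a_i/\zeta)^2\}$. Integration over $\xi$ gives $\Pr(i\in R)\le2\bar x_i/\zeta$.

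Let $S$ be $\bar x$-bounded, and fix $t>0$ and a value $\xi\le\Pr(f(S)\ge t)$. Let $\tilde S$ be $S$ conditioned on $f(S)\ge t$. It is $a$-bounded. Call $i$ *light* if $0<a_i<\zeta$, and give it weight $1+2\ln(\zeta/a_i)$. All non-light elements of $\tilde S$ lie in $R$.

Since $z(1+2\ln(1/z))\le2$ on $(0,1]$, the light part of $\tilde S$ has expected weight at most $2n\zeta=(\ln n)/4$. Call a possible light part *cheap* if its weight is at most $(\ln n)/2$. The light part of $\tilde S$ is cheap with probability at least $1/2$. A cheap part has at most $(\ln n)/2$ elements, and $R$ contains it with probability at least $n^{-1/2}$. Whenever $R$ contains a cheap part, $f(R)\ge t$.

If the empty set is a cheap part, then $f(R)\ge t$ surely. Otherwise, take a maximal family of disjoint cheap parts, with $j$ members. Its union meets every cheap part, so $j\zeta(\ln n)/2\ge1/2$, that is, $j\ge8n/\ln^2n$. The probability that $R$ contains none of these parts is at most $\exp(-8\sqrt n/\ln^2n)<1/2$.

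Integrating over $\xi$ and $t$ as in Section A.3 shows that $R$ is a $(16n/\ln n,\ 1/2)$-rounding. Lemma 4 completes the proof of Theorem 1. □

## B. Proof of Theorem 2

We build scenarios that can be served by a few well-chosen switches, but that need many switches if these are chosen without knowing the scenario. We then combine such scenarios at many different sizes.

### B.1. The scenarios

Fix positive integers $b$, $w$, $\ell\ge2$ and $r_1,\dots,r_{\ell-1}$, with $b\ell w\le n$. A *layout of size $b$* is a family of disjoint $w$-element *bundles* $B_{gj}\subseteq N$, indexed by $1\le g\le b$ and $1\le j\le\ell$. Its *support* is their union.

The associated scenario has a variable $0\le y_i\le x_i$ for each $i$ in the support. Writing $y_{gj}=y(B_{gj})$, its $1+\sum_jr_j$ linking rows are

$$\sum_gy_{g1}\le1,\qquad\sum_gg^a\,(y_{gj}-y_{g,j+1})=0\quad(1\le j<\ell,\ \ 0\le a<r_j). \tag{13}$$

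The origin is feasible. We call $\sum_gy_{g1}$ the *throughput*. A *path* consists of one element from each of $B_{g1},\dots,B_{g\ell}$, for a single $g$. If a path is open, its indicator vector is feasible and has throughput one.

For $R\subseteq N$, let $F_b(R)$ be the probability that $x=\mathbf 1_R$ allows positive throughput in a uniformly random layout of size $b$.

**Lemma 5.** In each of the following two cases, every $w\ge1$, $R\subseteq N$ and $b_1\le n/(\ell w)$ satisfy

$$\sum_{b=b_0}^{b_1}\frac{F_b(R)}{b(b+1)}\le\frac{w|R|}{\Lambda n}. \tag{14}$$

1. There are two rows, with $\ell=2$, $r_1=1$, $b_0=1$ and $\Lambda=1/2$.
2. We have $0<\varepsilon\le1/10$ and $r\ge r_0(\varepsilon)$. There are $r$ rows, with suitable $\ell\le2+\ln r$ and $r_1,\dots,r_{\ell-1}$ depending only on $r$ and $\varepsilon$. Here $b_0=\lceil r/\varepsilon^2\rceil$ and $\Lambda=r/(1+14\varepsilon)$.

*Proof.* The case $R=\varnothing$ is trivial, so let $p=w|R|/n>0$. Call a bundle *hit* if it meets $R$. Any $j$ specified bundles are all hit with probability at most $p^j$.

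In Case 1, positive throughput requires a hit bundle in each of the two layers. Hence $F_b(R)\le\min\{1,p^2b^2\}$. Splitting the sum in (14) at $b=1/p$ bounds it by $2p$.

For Case 2, assume $r\ge2/\varepsilon$. Let $\ell$ be the least integer with $r\varepsilon^{\ell-1}\le1$. Put

$$r_j=\lceil r\varepsilon^{j-1}\rceil\quad(2\le j<\ell),\qquad r_1=r-1-\sum_{j=2}^{\ell-1}r_j.$$

Since $r_j\le2r\varepsilon^{j-1}$ for $2\le j<\ell$, we have $r_1\ge(1-3\varepsilon)r$.

Let $X_j$ count the indices $g$ for which $B_{g1},\dots,B_{gj}$ are all hit. List, in increasing order, the indices $g$ for which exactly one of $B_{g1},B_{g2}$ is hit. Give such an index the sign $+$ if $B_{g1}$ is hit, and $-$ otherwise. Let $V$ be the number of sign changes in this list.

*A condition for zero throughput.* Suppose that

$$V<(1-4\varepsilon)r\qquad\text{and}\qquad X_j<\tfrac12r\varepsilon^{j-1}\quad(2\le j\le\ell). \tag{15}$$

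We use the classical fact behind the neighborliness of cyclic polytopes [11]. A non-zero vector $(z_g)$ orthogonal to all polynomials in $g$ of degree below $r_j$ has at least $r_j$ sign changes, ignoring zeros. Indeed, a polynomial with one root at each sign change has non-zero inner product with $z$.

Let $y$ be feasible for $x=\mathbf 1_R$. The sign sequence of $(y_{g1}-y_{g2})_g$ arises from a subsequence of our list by inserting at most $X_2$ entries. It therefore has at most $V+2X_2<r_1$ changes, and (13) forces $y_{g1}=y_{g2}$ for all $g$.

Suppose inductively that $y_{g1}=\dots=y_{gj}$ for all $g$, where $2\le j<\ell$. Then $(y_{gj}-y_{g,j+1})_g$ has at most $X_j$ positive entries, hence at most $2X_j<r_j$ sign changes. So it vanishes too. Thus $y_{g1}=\dots=y_{g\ell}$ for all $g$. Since (15) gives $X_\ell=0$, the throughput is zero.

*The probability that (15) fails.* Let $b\ge b_0$, and suppose that $m:=pb\le(1-5\varepsilon)r$. Then $p\le\varepsilon^2m/r$, so for $j\ge2$,

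$$\mathbb EX_j\le mp^{j-1}\le\varepsilon^{2(j-1)}m^2/r.$$

By Markov's inequality, the conditions on the $X_j$ fail with total probability at most

$$\sum_{j\ge2}2\varepsilon^{j-1}(m/r)^2\le3\varepsilon(m/r)^2.$$

Let $H$ be the number of hit bundles in the first two layers. Then $\mathbb E\binom Hj\le(2m)^j/j!$. Swapping $B_{g1}$ and $B_{g2}$ preserves the distribution of the layout. So, conditional on the number of hits in each pair, the signs in our list are independent and fair. Consequently, for $t\ge0$,

$$\mathbb E(1+t)^V\le\mathbb E(1+t/2)^H\le e^{tm}.$$

Put $v=(1-4\varepsilon)r$ and $z=m/v\le1-\varepsilon$. Markov's inequality with $1+t=1/z$ gives

$$\Pr(V\ge v)\le(ze^{1-z})^v\le(ez)^2\bigl((1-\varepsilon)e^\varepsilon\bigr)^{v-2}\le\varepsilon(m/r)^2$$

for $r\ge r_0(\varepsilon)$, because $(1-\varepsilon)e^\varepsilon<1$.

*Summation.* We have shown that $F_b(R)\le4\varepsilon(pb/r)^2$ whenever $b_0\le b\le\hat b:=(1-5\varepsilon)r/p$. For larger $b$ we use $F_b(R)\le1$. The sum in (14) is then at most

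$$4\varepsilon\hat b\,\frac{p^2}{r^2}+\frac1{\hat b}\le\Bigl(4\varepsilon+\frac1{1-5\varepsilon}\Bigr)\frac pr\le(1+14\varepsilon)\frac pr.\qquad\square$$

### B.2. The instance

Take $\ell$, $r_j$, $b_0$ and $\Lambda$ from either case of Lemma 5. If $k=1$, put $w=1$ and $b_1=\lfloor n/\ell\rfloor$. If $k\ge2$, put

$$h=\lceil21\ln n\rceil,\qquad w=k\ell h,\qquad b_1=\Bigl\lfloor\frac n{8k\ell^2w}\Bigr\rfloor.$$

Since $\ell\le3\ln n$, in both cases

$$\frac{b_1+2}{b_0+1}\ge c_1Q, \tag{16}$$

where $c_1>0$ is absolute in Case 1 and depends only on $\varepsilon$ in Case 2. In particular, $b_1\ge b_0$ for large $Q$.

For each $b=b_0,\dots,b_1$, draw $n^8$ independent uniform layouts of size $b$. Their scenarios form $\Omega$, so $|\Omega|\le n^9$. Let $\hat F_b(R)$ be the fraction of the scenarios of size $b$ in which $R$ allows positive throughput. With positive probability, both of the following hold.

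- **(P1)** $\hat F_b(R)\le F_b(R)+n^{-3}$ for all $b$ and $R$.
- **(P2)** If $k\ge2$, each bundle of each scenario has fewer than $h$ elements in the support of any other scenario.

Indeed, Hoeffding's inequality bounds the failure probability of (P1) by $n2^ne^{-2n^2}$. For (P2), each support has at most $n/(8k\ell)$ elements. A given bundle and a given other scenario therefore violate (P2) with probability at most

$$\binom wh(8k\ell)^{-h}\le(e/8)^h\le n^{-21},$$

and there are at most $n^{19}$ such pairs. Fix an instance satisfying (P1) and (P2).

**A valid inequality.** Let $b_\omega$ and $\theta^\omega$ denote the size and throughput of scenario $\omega$. We claim that $Z$ satisfies

$$\frac1{n^8}\sum_{\omega\in\Omega}\frac{\theta^\omega}{b_\omega(b_\omega+1)}\le\Bigl(1+\frac1n\Bigr)\frac w{\Lambda n}\,x(N). \tag{17}$$

If $x=0$, both sides vanish. Otherwise, let $x=\mathbf 1_R$. Since $\theta^\omega\le1$, (P1) and (14) bound the left-hand side by $w|R|/(\Lambda n)+n^{-3}$. The claim follows from $\Lambda\le n$ and $w|R|\ge1$.

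**A point of the $k$-scenario closure.** Put $\bar x_i=1/n$ for all $i$, and $\bar y_i^\omega=1/n$ on the support of $\omega$. Fix $\Gamma\subseteq\Omega$ with $|\Gamma|\le k$. Call an element *shared* if it lies in the supports of at least two scenarios of $\Gamma$.

For each $\omega\in\Gamma$ and each $g$, the bundles $B_{g1},\dots,B_{g\ell}$ together contain at most $w$ shared elements. This is trivial for $k=1$, and follows from (P2) for $k\ge2$. We can therefore partition these bundles into $w$ paths, each containing at most one shared element.

Do this for all $\omega\in\Gamma$ and all $g$, and group together the paths that contain the same shared element. A path without a shared element forms its own group. Different groups occupy disjoint subsets of $N$, so there are at most $n$ groups. Each group contains at most one path of each scenario.

Choose each group with probability $1/n$, and no group with the remaining probability. Open the chosen group and send one unit along each of its paths. This always gives a point of $Z^\Gamma$. Its expected recourse vectors are the $\bar y^\omega$, and its set of open switches is $\bar x$-bounded. By up-closedness, $(\bar x,\bar y)\in C_k$.

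**The gap.** At $\bar y$, scenario $\omega$ has throughput $b_\omega w/n$. Substituting $(\bar x,\bar y/\rho_k(Z))$ into (17) and using (16) gives

$$\rho_k(Z)\ge\frac\Lambda{1+1/n}\sum_{b=b_0}^{b_1}\frac1{b+1}\ge\frac\Lambda{1+1/n}\ln\frac{b_1+2}{b_0+1}\ge\frac\Lambda{1+1/n}\ln(c_1Q).$$

For the first assertion of Theorem 2, use Case 2 of Lemma 5 with $\varepsilon=1/10$ when $r\ge r_0(1/10)$, and Case 1 for the finitely many smaller values of $r$. For the second assertion, use Case 2 with a sufficiently small $\varepsilon$, and take $r$ and $Q$ large. □
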